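\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Gr}[1]{\langle#1\rangle_W}
\newcommand{\hh}{\mathrm{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\pf}{\medskip\noindent{\em Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Mean-Square Stabilizability by LTI Feedback Under Spatially Correlated Multiplicative and Divisive Perturbations: Exact Conditions and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
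\maketitle

\begin{abstract}
We study dynamic linear time-invariant output feedback for discrete-time plants with correlated white multiplicative and divisive perturbations. Stability is measured by the mean-square small-gain criterion. Chen, Ding, Peng, Qi and Chen treated first-order plants using constant gains. We give a necessary and sufficient stabilizability condition for every proper rational plant, including multivariable and nonminimum phase plants. It involves a scaling matrix and a block Toeplitz matrix, is linear in the latter, and yields a controller. For first-order plants with positive noise variances it becomes a $2\times2$ test in one scalar. In that case the earlier minimum phase condition is not necessary, except possibly at two values of the covariance. For scalar plants of any order with a pole and a zero (possibly at infinity) outside the unit circle, the stabilizability threshold is computable to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, provided the variances are positive and the correlation coefficient is bounded away from $\pm1$. When the number of channels is unrestricted, approximating the threshold within any constant factor is NP-hard, even for uncorrelated noises.
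\end{abstract}

\section{Introduction}

When a feedback loop is closed over a network, fading and packet loss corrupt the signals in proportion to their size. White multiplicative noise is the usual model for these effects \cite{elia}. For a given controller, stability is decided by a mean-square small-gain theorem, available for uncorrelated noises \cite{lu} and for correlated and block-structured ones \cite{bamieh,source,radii}. Whether a suitable controller exists is less well understood.

Chen, Ding, Peng, Qi and Chen \cite{source} asked this question for a linear time-invariant (LTI) plant with a multiplicative and a divisive perturbation, of variances $\sigma_1^2,\sigma_2^2$ and covariance $\sigma_{12}$. Their Theorem 2 states that $P(z)=1/(z-p)$, $|p|>1$, is mean-square stabilizable if and only if
\begin{equation}\label{eq:old}
\rho_0:=(\sigma_1^2-2\sigma_{12})(p^2-1)+\sigma_2^2p^2<1.
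\end{equation}
It also gives a sufficient condition for $P(z)=(z-s)/(z-p)$. The proof considers constant gains only, and general plants are left open.

For mutually uncorrelated channels on one side of the plant, explicit or quasiconvex conditions are known for single-input single-output (SISO) plants, for minimum phase plants, and for plants whose nonminimum phase zeros each belong to one input \cite{qi,su,li}. General zero directions are described in \cite{su} as making the problem nonconvex and very hard. For general state-space models there are characterizations by coupled Riccati and Lyapunov recursions \cite{dekoning} and, for independent noises, by scaled matrix inequalities \cite{hp,elia}. To our knowledge, neither a polynomial-time solution of the SISO problem of \cite{source} nor a hardness result for the multivariable problem has been published. The recent NP-hardness theorems for static output feedback \cite{lofberg,ahmadi} depend on restricting the controller order, which is free here.

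In this paper we first eliminate the controller from the problem of \cite{source}, for all proper rational plants and all noise covariances (Theorem \ref{thm:general}). For positive variances, this gives exact tests for both first-order plants of \cite{source}, and shows that \eqref{eq:old} is generically not necessary once the controller has memory (Theorem \ref{thm:first}). We then determine the cost of the test. For SISO plants with an unstable pole and a nonminimum phase zero or a delay, positive variances, and correlation bounded away from $\pm1$, the threshold can be computed to any accuracy in polynomial time (Theorem \ref{thm:poly}). With an unrestricted number of channels it is NP-hard to approximate within any constant factor (Theorem \ref{thm:hard}). The use of scalings goes back to \cite{hp,elia}, and the proof of Theorem \ref{thm:general} draws on polynomial $\mathcal H_2$ design \cite{kucera} and covariance assignment \cite{hotz}.

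We write $A^\top$, $A^\hh$ and $\rho(A)$ for the transpose, conjugate transpose and spectral radius, $\diag(A)$ for the diagonal part, and $\circ$ for the Hadamard product. Matrix inequalities refer to the Loewner order. Transfer functions have real coefficients and are mostly written in $\zeta=1/z$. Thus $\mathcal{RH}_\infty$ consists of the rational matrices without poles in $|\zeta|\le1$. The $\mathcal H_2$ norm is $\norm{\cdot}_2$, and
\[
\Gr{X}=\frac1{2\pi}\int_{-\pi}^{\pi}X(e^{j\omega})\,W\,X(e^{j\omega})^\hh\,\mathrm d\omega .
\]
For $W>0$ this is the Gram matrix of the rows of $X$ in the inner product $\sum_k r_kWr_k'^\top$ of rows $r=\sum_kr_k\zeta^k$ and $r'=\sum_kr'_k\zeta^k$.

\section{Problem Formulation and Preliminaries}

Let $P$ be a proper rational $l\times m$ plant, and put $q=l+m$. A proper rational controller $K$ is called stabilizing if $I+KP$ is invertible at $z=\infty$ and
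\begin{equation}\label{eq:G}
G=\begin{bmatrix}P\\I\end{bmatrix}(I+KP)^{-1}\begin{bmatrix}K&I\end{bmatrix}\in\mathcal{RH}_\infty .
\end{equation}
For $l=m=1$ this is the loop studied in \cite{source}.

\subsection{Structured Multiplicative Uncertainty}

The system $G$ is connected in feedback with $\Delta(k)=\diag(\Delta_1(k),\dots,\Delta_q(k))$. The first $l$ entries perturb the plant outputs multiplicatively. The last $m$ perturb the plant inputs divisively.

\begin{assumption}
The vector $[\Delta_1(k),\dots,\Delta_q(k)]^\top$ is a zero-mean white process, uncorrelated with the external inputs. Its covariance is bounded by a given matrix $\Pi\ge0$, with entries $\Pi_{ii}=\sigma_i^2$ and $\Pi_{ij}=\sigma_{ij}$.
\end{assumption}

\subsection{Mean-Square Stabilizability}

Put $\cT_G(W)=\Pi\circ\Gr{G}$. The small-gain criterion of \cite{bamieh} and \cite[Theorem 1]{source} is $\rho(\cT_G)<1$. The divisive channels have direct feedthrough. As in \cite{source}, we take this criterion as the meaning of mean-square stability in that case too, so all our theorems are statements about $\rho(\cT_G)$.

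\begin{defn}
Let $\rmin$ be the infimum of $\rho(\cT_G)$ over all stabilizing controllers, of any order. The plant is mean-square stabilizable if $\rmin<1$.
\end{defn}

The map $\cT_G$ preserves the positive semidefinite cone. Consequently, for $\lambda>0$,
\begin{equation}\label{eq:cone}
\rho(\cT_G)<\lambda\iff \cT_G(W)<\lambda W\ \text{ for some real }W>0,
\end{equation}
and one may take $W=\sum_{k\ge0}\lambda^{-k}\cT_G^k(I)$. In particular, $\rho(\cT_G)$ is monotone in $\Pi$. For diagonal $\Pi$ it equals $\rho(\Pi H)$, where $H_{ij}=\norm{G_{ij}}_2^2$.

Take a right coprime factorization $P=ND^{-1}$ by polynomials in $\zeta$, and write, with $n\ge1$,
\[
V=\begin{bmatrix}N\\D\end{bmatrix}=\sum_{i=0}^nV_i\zeta^i,\qquad \bV=\begin{bmatrix}V_0&\cdots&V_n\end{bmatrix}.
\]
Then $D(0)$ is invertible and $V$ has a polynomial left inverse $R^0$. Define the affine set
\[
\cR=\{R\in\mathcal{RH}_\infty:\ RV=I\}.
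\]

\begin{lemma}\label{lem:param}
$\rmin=\inf_{R\in\cR}\rho(\cT_{VR})$.
\end{lemma}

\pf If $K$ is stabilizing, then $G=VR$ with $R=D^{-1}(I+KP)^{-1}[K\ \ I]$. Here $RV=I$, and $R=R^0G$ is stable.

Conversely, let $R=[R_1\ R_2]\in\cR$ with $R_2(0)$ invertible. Then $K=R_2^{-1}R_1$ satisfies $(I+KP)^{-1}=DR_2$, so it is stabilizing and $G=VR$. Some $R'\in\cR$ has $R_2'(0)$ invertible, because $P$ has a stabilizing controller. For any $R\in\cR$, the same then holds for $R+\tau(R'-R)$ for all but finitely many $\tau$. Let $\tau\to0$ and use continuity of the spectral radius. \epf

\section{Main Results}

We start with the general condition and specialize it to first-order plants. We then examine its computational cost for SISO and for multivariable plants.

\subsection{Plants of Arbitrary Order}

Fix a $q\times q$ matrix $W>0$. On the unit circle $V^\hh W^{-1}V>0$. By the matrix Fej\'er--Riesz theorem, there is a real $m\times m$ polynomial $B=\sum_{i=0}^nB_i\zeta^i$, invertible in $|\zeta|\le1$, with
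\[
BB^\hh=V^\hh W^{-1}V\qquad(|\zeta|=1).
\]
Define the block matrix $\Omega(W)$ by
\begin{equation}\label{eq:Omega}
\Omega(W)_{ij}=\sum_{k=0}^nB_{k-i}B_{k-j}^\top-\sum_{k=1}^nV_{i+k}^\top W^{-1}V_{j+k},\qquad0\le i,j\le n,
\end{equation}
where coefficients with index outside $\{0,\dots,n\}$ are zero. We show below that $\Omega(W)>0$.

\begin{theorem}\label{thm:general}
Let $P$ be a proper rational plant, $\Pi\ge0$ and $\lambda>0$. Then $\rmin<\lambda$ if and only if there are a matrix $W>0$ and a symmetric block Toeplitz matrix $Z$, with $(n+1)\times(n+1)$ blocks of size $m\times m$, such that
\begin{equation}\label{eq:main}
Z>\Omega(W)^{-1},\qquad \Pi\circ(\bV Z\bV^\top)<\lambda W .
\end{equation}
Mean-square stabilizability is the case $\lambda=1$. If $P$ is SISO and \eqref{eq:main} holds, a controller of order at most $n$ achieves $\rho(\cT_G)<\lambda$.
\end{theorem}

The proof needs one supporting lemma. For a row polynomial $a=\sum_{i=0}^na_i\zeta^i$ with $a_i\in\mathbb R^{1\times m}$, put $\ba=[a_0\ \cdots\ a_n]$. Let $\cM$ be the map $r\mapsto rV$ on rows in $\mathcal H_2$. Its domain carries the $W$-weighted inner product and its range the standard one.

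\begin{lemma}\label{lem:least}
We have $\Omega(W)>0$. The solution $L(a)$ of $rV=a$ of least weighted norm is linear in $a$, is orthogonal to $\ker\cM$, belongs to $\mathcal{RH}_\infty$, and satisfies
\[
\Gr{L(a)}=\ba\,\Omega(W)^{-1}\ba^\top .
\]
If $m=1$, then $BL(a)$ is a polynomial of degree at most $n$.
\end{lemma}

\pf The map $\cM$ is onto, since $(xR^0)V=x$. Hence $\cM\cM^*$ is positive and boundedly invertible, and $L(a)=\cM^*(\cM\cM^*)^{-1}a$. This gives linearity and orthogonality.

The adjoint is $(\cM^*x)_k=\sum_{i=0}^nx_{k+i}V_i^\top W^{-1}$. So $\cM\cM^*$ is right multiplication by the infinite matrix
\[
\mathbf T_{ij}=\sum_{k\ge0}V_{i-k}^\top W^{-1}V_{j-k},\qquad i,j\ge0 .
\]
Adding and subtracting the terms with $k<0$ gives
\[
x\mathbf Tx^\top=\norm{xB}_2^2-\sum_{i,j=0}^n\sum_{k=1}^n x_iV_{i+k}^\top W^{-1}V_{j+k}x_j^\top .
\]
Fix $x_0,\dots,x_n$ and minimize over the other coefficients. Since $B^{\pm1}\in\mathcal{RH}_\infty$, the first $n+1$ coefficients of $xB$ are fixed and the rest are free. The minimum is therefore attained exactly when $xB$ is a polynomial of degree at most $n$, and its value is the quadratic form of \eqref{eq:Omega}. Thus $\Omega(W)$ is a Schur complement of $\mathbf T$. It is positive definite, and its inverse is the leading block of $\mathbf T^{-1}$. This proves the norm formula.

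For $x=a\mathbf T^{-1}$, the coefficients of $x\mathbf T$ of index above $n$ vanish. This is the optimality condition for the minimization just performed, so $xB$ is a polynomial of degree at most $n$. Finally, $\cM^*x$ is a finite combination of backward shifts of $x$. Backward shifts preserve $\mathcal{RH}_\infty$, and for $m=1$ they preserve the set $\{b/B:\deg b\le n\}$. \epf

\noindent{\em Proof of Theorem \ref{thm:general}.}
Put $E=\Omega(W)^{-1}$ and apply $L$ to matrices row by row. Let $\bL$ be the block column with blocks $L(\zeta^iI)$, $0\le i\le n$, so that $\Gr{\bL}=E$. For $R\in\cR$, let $\bR$ be the block column with blocks $\zeta^iR$. Since $VR=\bV\bR$,
\begin{equation}\label{eq:TR}
\cT_{VR}(W)=\Pi\circ\bigl(\bV\Gr{\bR}\bV^\top\bigr).
\end{equation}

Sufficiency. Assume \eqref{eq:main} and put $C=Z-E>0$. We construct $R\in\cR$ with $\Gr{\bR}\le Z$. A subscript $+$ selects the blocks $0,\dots,n-1$ of a block column, and a subscript $-$ selects the blocks $1,\dots,n$. For square block matrices they select the corresponding principal submatrices. Since $Z$ is Toeplitz, $Z_+=Z_-$.

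The rows of $U=\zeta\bL_+-\bL_-$ lie in $\ker\cM$, so they are orthogonal to those of $\bL_-$. Multiplication by $\zeta$ is an isometry. Hence $E_+=E_-+\Gr U$, that is,
\begin{equation}\label{eq:shift}
C_-=C_++\Gr U .
\end{equation}
The rows of $U$ are also orthogonal to $\zeta\ker\cM$. Indeed, this holds for $\zeta\bL_+$ by the isometry, and for $\bL_-$ because $\zeta\ker\cM\subset\ker\cM$.

Let $f=[f_1\ \cdots\ f_n]=[C_{01}\ \cdots\ C_{0n}]\,C_-^{-1}$ and $\Sigma=C_{00}-fC_-f^\top>0$. Then
\begin{equation}\label{eq:reg}
C=\begin{bmatrix}f\\I\end{bmatrix}C_-\begin{bmatrix}f\\I\end{bmatrix}^\top+\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix}.
\end{equation}
Let $F$ be the block companion matrix formed by the first $n$ block rows of $\left[\begin{smallmatrix}f\\I\end{smallmatrix}\right]$, and let $e=[I\ 0\ \cdots\ 0]^\top$. From \eqref{eq:shift} and \eqref{eq:reg},
\begin{equation}\label{eq:lyap}
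C_-=FC_-F^\top+\Gr U+e\Sigma e^\top .
\end{equation}
The pair $(F,e)$ is controllable and $C_->0$, so $\rho(F)<1$. Put
\begin{equation}\label{eq:controller}
A=I-\sum_{i=1}^nf_i\zeta^i,\qquad R=A^{-1}L(A).
\end{equation}
Since $\det A=\det(I-\zeta F)$ has no zero in $|\zeta|\le1$, we have $R\in\cR$.

The rows of $X=\bR-\bL$ lie in $\ker\cM$. Moreover $[I\ \ {-f}]X=AR-L(A)=0$, so $X=\left[\begin{smallmatrix}f\\I\end{smallmatrix}\right]X_-$ and $X_+=FX_-$. From $\bR_-=\zeta\bR_+$ we obtain
\[
X_-=\zeta FX_-+U .
\]
The two terms on the right are orthogonal, so $\Gr{X_-}=F\Gr{X_-}F^\top+\Gr U$. Comparison with \eqref{eq:lyap} gives $\Gr{X_-}\le C_-$, and then \eqref{eq:reg} gives $\Gr X\le C$. Therefore
\[
\Gr{\bR}=E+\Gr X\le Z .
\]
By \eqref{eq:TR} and the Schur product theorem, $\cT_{VR}(W)<\lambda W$. Now \eqref{eq:cone} and Lemma \ref{lem:param} give $\rmin<\lambda$.

For a SISO plant write $L(A)=[L_1\ L_2]$. By Lemma \ref{lem:least}, $K=L_1/L_2$ has order at most $n$. If $L_2(0)=0$, then $N(0)\ne0$ because $L(A)V=A$. In that case we first add a small nonzero multiple of $[D\ \ {-N}]/B$ to $L(A)$. This makes $L_2(0)\neq0$ and preserves $R\in\cR$, the degree bound and the strict inequality.

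Necessity. If $\rmin<\lambda$, choose $R\in\cR$ and $W>0$ with $\cT_{VR}(W)<\lambda W$. The matrix $Z_0=\Gr{\bR}$ is block Toeplitz. For each $a$, the row $aR=\ba\bR$ solves $rV=a$, so $Z_0\ge E$ by Lemma \ref{lem:least}. By \eqref{eq:TR}, $Z=Z_0+\tau I$ satisfies \eqref{eq:main} for small $\tau>0$. \epf

For fixed $W$, \eqref{eq:main} is a pair of linear matrix inequalities in $Z$. The size of $W$ does not depend on the plant order. The first inequality bounds from below the covariance that feedback can attain under additive noise of covariance $W$. The second compares $W$ with the noise generated by that covariance. Often $W$ can be removed altogether.

\begin{coro}\label{cor:Z}
Suppose that all $\sigma_i>0$ and that $\bV$ has full row rank, as it does for every nonconstant SISO plant. Put $W_Z=\Pi\circ(\bV Z\bV^\top)$. Then $\rmin<\lambda$ if and only if $\Omega(W_Z)^{-1}<\lambda Z$ for some symmetric block Toeplitz $Z>0$.
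\end{coro}

\pf The hypotheses give $W_Z>0$. By Lemma \ref{lem:least}, $\Omega(W)^{-1}$ is monotone and positively homogeneous in $W$. Thus \eqref{eq:main} implies $\Omega(W_Z)^{-1}\le\lambda\Omega(W)^{-1}<\lambda Z$. Conversely, take $W=W_Z/\lambda'$ with $\lambda'$ slightly smaller than $\lambda$. \epf

\subsection{First-Order Plants}

The two plants of \cite{source}, with $|p|>1$, $|s|>1$ and $s\ne p$, are
\begin{align}
P(z)&=\frac1{z-p},&\bV&=\begin{bmatrix}0&1\\1&-p\end{bmatrix},\label{eq:P1}\\
P(z)&=\frac{z-s}{z-p},&\bV&=\begin{bmatrix}1&-s\\1&-p\end{bmatrix}.\label{eq:P2}
\end{align}
For $|r|<1$ let $Z_r=\left[\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right]$, and define $\alpha,\beta,\gamma$, which are affine in $r$, and $t$ by
\[
\begin{bmatrix}\alpha&\gamma\\\gamma&\beta\end{bmatrix}=\bV^{-1}\bigl(\Pi\circ(\bV Z_r\bV^\top)\bigr)\bV^{-\top},\qquad
t=\frac{\alpha+\beta+\sqrt{(\alpha+\beta)^2-4\gamma^2}}2 .
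\]

\begin{theorem}\label{thm:first}
Let $\sigma_1,\sigma_2>0$.

(i) Each of the plants \eqref{eq:P1} and \eqref{eq:P2} is mean-square stabilizable if and only if
\begin{equation}\label{eq:first}
\begin{bmatrix}1&r\\r&1\end{bmatrix}>\Bigl(1-\frac\beta t\Bigr)\begin{bmatrix}t&\gamma\\\gamma&\beta\end{bmatrix}\quad\text{for some }r\in(-1,1).
\end{equation}
A controller of order at most one then suffices.

(ii) For the plant \eqref{eq:P1}, if $\sigma_{12}\ne\sigma_1^2$ and $\sigma_{12}\ne\sigma_2^2p^2/(p^2-1)$, then $\rmin<\rho_0$.
\end{theorem}

\pf (i) Apply Corollary \ref{cor:Z}. By homogeneity we may take $Z=Z_r$. With $W=W_{Z_r}$ and $d=\alpha\beta-\gamma^2>0$,
\[
\bV^\top W^{-1}\bV=\frac1d\begin{bmatrix}\beta&-\gamma\\-\gamma&\alpha\end{bmatrix}.
\]
Hence $B_0^2+B_1^2=(\alpha+\beta)/d$ and $B_0B_1=-\gamma/d$, with $|B_0|>|B_1|$. So $dB_0^2$ is the larger root $t$ of $t^2-(\alpha+\beta)t+\gamma^2=0$, and \eqref{eq:Omega} becomes
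\[
\Omega(W)=\frac1d\begin{bmatrix}\beta&-\gamma\\-\gamma&t\end{bmatrix}.
\]
The quadratic equation gives $d=(t-\alpha)(t-\beta)$ and $\beta t-\gamma^2=t(t-\alpha)$. Therefore $\Omega(W)^{-1}$ is the right side of \eqref{eq:first}. The order bound comes from Theorem \ref{thm:general}.

(ii) Take the constant gain $K=p-1/p$, for which $R=[K\ \ 1]/(1-\zeta/p)$, and take
\[
W=W_{Z_{1/p}}=\begin{bmatrix}\sigma_1^2&-\sigma_{12}K\\-\sigma_{12}K&\sigma_2^2(p^2-1)\end{bmatrix}.
\]
The entries of $[g_1\ g_2]=[K\ \ 1]W$ are $g_1=K(\sigma_1^2-\sigma_{12})$ and $g_2=K(\sigma_2^2p-\sigma_{12}K)$. Both are nonzero by hypothesis. Summing geometric series gives
\[
\Gr{\bR}=\frac{Kg_1+g_2}{1-p^{-2}}\,Z_{1/p}=\rho_0Z_{1/p}.
\]
As in the necessity proof above, $\rho_0Z_{1/p}\ge\Omega(W)^{-1}$.

Suppose the difference is singular. Then $aR=L(a)$ for some $a\neq0$ of degree at most one. So $aR$ is orthogonal to $\zeta^k[1-p\zeta,\ -\zeta]\in\ker\cM$ for every $k\ge0$. Writing $a/(1-\zeta/p)=\sum_kh_k\zeta^k$, this reads
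\[
g_1h_k-(pg_1+g_2)h_{k+1}=0,\qquad k\ge0 .
\]
Since $h_2=h_1/p$, the case $k=1$ gives $h_1=0$. The case $k=0$ then gives $h_0=0$, so $a=0$, a contradiction. Hence $\rho_0Z_{1/p}>\Omega(W)^{-1}$, and Corollary \ref{cor:Z} gives $\rmin<\rho_0$. \epf

Both $\rmin$ and $\rho_0$ are homogeneous in $\Pi$. Every covariance covered by (ii) therefore has multiples that violate \eqref{eq:old} while the plant remains stabilizable. Condition \eqref{eq:old} is exact for constant gains, but the necessity asserted in \cite[Theorem 2(i)]{source} fails for dynamic controllers. For the plant \eqref{eq:P2}, the test \eqref{eq:first} replaces a sufficient condition by an exact one.

\subsection{Computing the Threshold for SISO Plants}

Condition \eqref{eq:main} is nonlinear in $W$, so it does not directly give a convex program. For SISO plants the global optimum can nevertheless be found efficiently. Global search over few scalings has a precedent in $\mathcal H_\infty$ design \cite{yamada}, with cost polynomial in $1/\varepsilon$. Here the cost is polynomial in $\log(1/\varepsilon)$, and no bound on the scalings or the controller is assumed.

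\begin{theorem}\label{thm:poly}
Let $P$ be a nonzero proper SISO plant with a pole in $|z|>1$ and a zero in $|z|>1$ or at $z=\infty$. Let $\sigma_1,\sigma_2>0$ and $|\sigma_{12}|\le(1-\delta)\sigma_1\sigma_2$, where $1/\delta$ is a positive integer. Suppose the coefficients of $P$ and the entries of $\Pi$ are rational numbers of total bit length $b$. Then, for $0<\varepsilon<1$, $\rmin$ can be computed with absolute error at most $\varepsilon$ in time polynomial in $b$, $\log(1/\varepsilon)$ and $1/\delta$.
\end{theorem}

\pf We use three known facts. In each, ``polynomial'' refers to the degrees, the number of polynomials and the bit lengths of their rational coefficients.
\begin{enumerate}
\item[(a)] Distinct roots of a univariate polynomial are at least $2^{-\mathrm{poly}}$ apart \cite{mahler}.
\item[(b)] The roots can be approximated to $k$ bits in time polynomial in these data and $k$ \cite{pan}.
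\item[(c)] First-order sentences over the reals in a fixed number of variables are decidable in polynomial time \cite{renegar}.
\end{enumerate}
Put $\ell=b+\log(1/\varepsilon)+\log(1/\delta)$. Call a quantity {\em moderate} if it is at most $2^{\mathrm{poly}(\ell)}$, for a polynomial independent of the instance. It suffices to achieve error $O(\varepsilon)$.

\medskip\noindent\textbf{Step 1: Nearly optimal loops have moderate norm.}
Solving the B\'ezout equation gives $R^0$ with moderate coefficients, so $\rmin$ is moderate. Let $G=VR$ with $R\in\cR$. Since $\Pi\ge\delta\diag(\Pi)$,
\begin{equation}\label{eq:lower}
\rho(\cT_G)\ge\delta\max\bigl\{\sigma_1^2\norm{G_{11}}_2^2,\ \sigma_2^2\norm{G_{22}}_2^2,\ \sigma_1\sigma_2\norm{G_{12}}_2\norm{G_{21}}_2\bigr\}.
\end{equation}
Let $c$ be the leading coefficient of $D$, and let $\zeta_0$ be a zero of $D$ with $|\zeta_0|<1$. Then $R_1(\zeta_0)=1/N(\zeta_0)$. In $G_{21}=DR_1$, replace each factor $\zeta-\zeta_i$ of $D$ with $|\zeta_i|<1$ by $1-\bar\zeta_i\zeta$. This preserves the $\mathcal H_2$ norm, and every linear factor now has modulus at least $1-|\zeta_0|$ at $\zeta_0$. The bound $\norm g_2\ge(1-|\zeta_0|^2)^{1/2}|g(\zeta_0)|$ gives
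\[
\norm{G_{21}}_2\ge|c|\,(1-|\zeta_0|)^{n+1}/|N(\zeta_0)| .
\]
By (a), applied to the roots $\zeta_0$ and $1/\bar\zeta_0$ of $\zeta^nD(\zeta)D(1/\zeta)$, the number $1/(1-|\zeta_0|)$ is moderate. So $1/\norm{G_{21}}_2$ is moderate. The same argument with a zero of $N$ in $|\zeta|<1$ applies to $G_{12}=NR_2$; fact (a) is not needed if that zero is $0$. By \eqref{eq:lower}, there is a moderate $M\ge1$ with $\norm G_2^2\le M$ whenever $\rho(\cT_G)\le\rmin+1$.

\medskip\noindent\textbf{Step 2: A min--max problem in six variables.}
For $2\times2$ matrices $W,Y>0$, put
\[
J(W,Y)=\inf_{R\in\cR}\tr\bigl(Y\Gr{VR}\bigr).
\]
Choose $G=VR$ with $\rho(\cT_G)\le\rmin+\varepsilon$. Let $\lambda_*=\rmin+2\varepsilon$ and $W_*=\sum_k\lambda_*^{-k}\cT_G^k(I)$. The map $\cT_G$ acts on the three-dimensional space of symmetric matrices. It has moderate norm, and its eigenvalues are at distance at least $\varepsilon$ from $\lambda_*$. By Cramer's rule, $\tr W_*\le\kappa$ for a moderate $\kappa$. Since $W_*=I+\Pi\circ X$ with $X\ge0$, it belongs to
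\[
\mathcal W=\{W:\ W\ge I,\ \ W\ge\delta\diag(W),\ \ \tr W\le\kappa\}.
\]
We take $M$, $\kappa$ and $\varepsilon$ to be powers of two. Let $\eta=\varepsilon/(\kappa M)$, $\mathcal Y=\{Y\ge0:\tr Y=1\}$, and
\[
\mu=\inf_{W\in\mathcal W}\ \sup_{Y\in\mathcal Y}\ \frac{J(W,\Pi\circ Y+\eta I)}{\tr(WY)} .
\]
The denominator is at least one. We claim that $\rmin\le\mu\le\rmin+3\varepsilon$. The upper bound follows from
\[
J(W_*,\Pi\circ Y+\eta I)\le\tr(Y\cT_G(W_*))+\eta\kappa M\le(\lambda_*+\varepsilon)\tr(W_*Y).
\]
For the lower bound, fix $W\in\mathcal W$. The set
\[
\{X:\ X\ge\cT_{VR}(W)-\rmin W\text{ for some }R\in\cR\}
\]
is convex, because $R\mapsto\cT_{VR}(W)$ is convex in the Loewner order. By \eqref{eq:cone} it contains no negative definite matrix. Separation gives $Y\in\mathcal Y$ with $\tr(Y\cT_{VR}(W))\ge\rmin\tr(WY)$ for all $R\in\cR$. The claim follows.

\medskip\noindent\textbf{Step 3: Evaluating $J$.}
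Let $a$ be the spectral factor of $V^\hh YV$ without zeros in $|\zeta|\le1$. The map $R\mapsto aR$ sends $\cR$ onto the solutions of $rV=a$ in $\mathcal{RH}_\infty$. By Lemma \ref{lem:least},
\[
J(W,Y)=\ba\,\Omega(W)^{-1}\ba^\top .
\]
For rational $W,Y$, the factors $a$ and $B$ can be approximated in polynomial time. Indeed, (b) locates the roots of the two Laurent polynomials, and (a) separates the roots outside the unit circle from their reflections. Using the solution $r=aR^0$ in Lemma \ref{lem:least} gives $\norm{\Omega(W)^{-1}}\le\norm W\norm{R^0}_\infty^2$, so the inversion loses only polynomially many bits. Thus $J(W,Y)$ is computable to $k$ bits in time polynomial in $k$, $b$ and the bit length of $(W,Y)$.

\medskip\noindent\textbf{Step 4: Piecewise polynomial approximation.}
Each argument $X$ of $J$ in the definition of $\mu$ satisfies $X\ge\delta\diag(X)$, and its diagonal entries and their reciprocals are moderate. For some $\Lambda=\diag(2^i,2^j)$ with $|i|,|j|\le\mathrm{poly}(\ell)$, the matrix $\Lambda^{-1}X\Lambda^{-1}$ has diagonal entries in $[1,4]$ and is at least $\delta I$. The arguments are therefore covered by $\mathrm{poly}(\ell)\delta^{-3}$ boxes
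\[
\{\Lambda(X_0+2^{-12}\delta S)\Lambda:\ S=S^\top,\ |S_{ij}|\le1\},
\]
where $X_0\ge\delta I/2$ runs over a rational grid. On a product of two boxes, with centers $W_0$ and $Y_0$, regard $J$ as a function of the six free entries $x\in[-1,1]^6$.

Equip $\mathcal H_2$ with the squared norm $\tr(Y_0\langle G\rangle_{W_0})$, and denote the inner product by $(\cdot,\cdot)$. Let $G_0$ be the element of least norm in the closure of $V\cR$. Let $Q$ be the orthogonal projection onto the direction space of this closed affine set. The cost for $(W,Y)$ is $(G,(I+\Theta)G)$, where $(I+\Theta)G=Y_0^{-1}YGWW_0^{-1}$. Completing the square gives
\begin{equation}\label{eq:holo}
J=\bigl(G_0,\ [\,I+\Theta-\Theta Q(I+Q\Theta Q)^{-1}Q\Theta\,]\,G_0\bigr).
\end{equation}
For complex $x$ with all $|x_i|\le128$, we have $\norm{W_0^{-1/2}(W-W_0)W_0^{-1/2}}\le1/8$, and likewise for $Y$. Hence $\norm\Theta<1/2$. So \eqref{eq:holo} extends $J$ holomorphically to this polydisc, with modulus at most $M'=2J(W_0,Y_0)$, a moderate number.

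Cauchy's estimate on complex lines through the origin shows that the Taylor polynomial of total degree $\nu$ has error at most $128^{-\nu}M'$ on $[-1,1]^6$. Interpolation at $\nu+1$ equally spaced nodes has Lebesgue constant at most $2^\nu$, since its $j$th basis polynomial is bounded by $\binom\nu j$. Tensor interpolation at $(\nu+1)^6$ nodes reproduces the Taylor polynomial, so its error is at most
\[
(1+64^\nu)128^{-\nu}M'\le2^{1-\nu}M'.
\]
Take $\nu=\mathrm{poly}(\ell)$ and compute the nodal values to accuracy $64^{-\nu}\varepsilon/2$ by Step 3. In polynomial time we obtain, on each product of boxes, a polynomial $\hat J$ with rational coefficients and $|\hat J-J|\le\varepsilon$.

\medskip\noindent\textbf{Step 5: Bisection.}
For rational $\lambda$ consider the following sentence: there is $W\in\mathcal W$ such that, for every $Y\in\mathcal Y$, the pair $(W,\Pi\circ Y+\eta I)$ lies in a product of boxes whose polynomial satisfies $\hat J\le\lambda\tr(WY)$ at that pair. It has six variables, so (c) decides it in polynomial time. It is true for $\lambda>\mu+\varepsilon$ and false for $\lambda<\mu-\varepsilon$. Since $\mu$ is moderate, polynomially many bisection steps determine $\mu$, and hence $\rmin$, to within $O(\varepsilon)$. \epf

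Theorem \ref{thm:poly} computes the threshold to a prescribed accuracy. It does not decide the boundary case $\rmin=1$, and it excludes perfect correlation. Theorem \ref{thm:general} has neither restriction.

\subsection{Multivariable Plants}

Unless $\mathrm P=\mathrm{NP}$, no comparable algorithm exists when the number of channels is part of the input. The proof needs neither correlation nor divisive noise.

\begin{theorem}\label{thm:hard}
Fix an integer $\kappa\ge1$. Given a square, strictly proper plant and $\Pi=\diag(\sigma^2I,0)$, both with rational data, it is NP-hard to distinguish $\rmin<1/\kappa$ from $\rmin>\kappa$. In particular, deciding mean-square stabilizability by LTI controllers of unrestricted order is NP-hard.
\end{theorem}

\pf We reduce from \textsc{Betweenness}, which is NP-complete \cite{opatrny}. An instance is a list of triples $(a,b,c)$ of distinct elements of $\{1,\dots,m\}$. The question is whether some linear order places $b$ between $a$ and $c$ in every triple.

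Let $e_i$ be the coordinate vectors of $\mathbb R^m$. For each triple, introduce two pairs of vectors,
\[
(u,v)=(e_a+e_b+e_c,\ e_b)\qquad\text{and}\qquad(u,v)=(e_b,\ e_a+e_b+e_c),
\]
called the first and second type. Number all pairs as $(u_k,v_k)$, $1\le k\le h$. Note that $v_k^\top u_k=1$. Put
\[
M=3h(16h)^{4h},\quad \epsilon=\frac1{100\kappa M},\quad\sigma^2=\frac1{2\kappa M^2},\quad x_k=\frac k{4h},\quad y_k=x_k+\epsilon .
\]
We place poles at $\zeta=x_k$ and zeros at $\zeta=y_k$, with directions $u_k$ and $v_k$, by the null--pole realization of \cite{bgr}. Let
\[
\Xi=[u_1\ \cdots\ u_h],\qquad\Psi=[v_1\ \cdots\ v_h]^\top,\qquad\Gamma_{ki}=\frac{v_k^\top u_i}{x_i-y_k},
\]
and let $A_x=\diag(x_k)$, $A_y=\diag(y_k)$. The diagonal entries of $\Gamma$ equal $-1/\epsilon$, and the others have modulus at most $24h$. So $\Gamma$ is strictly diagonally dominant, hence invertible. Define
\[
P=\zeta P_0,\qquad P_0=I+\Xi(\zeta I-A_x)^{-1}\Gamma^{-1}\Psi .
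\]
This plant is strictly proper and is computable in polynomial time. From $\Gamma A_x-A_y\Gamma=\Psi\Xi$ we get
\[
P_0^{-1}=I-\Xi\Gamma^{-1}(\zeta I-A_y)^{-1}\Psi,\qquad\det P_0=\prod_k\frac{\zeta-y_k}{\zeta-x_k}.
\]
Thus $P$ has a simple pole at $x_k$ whose residue has column space spanned by $u_k$. Likewise $P^{-1}$ has a simple pole at $y_k$ whose residue has row space spanned by $v_k^\top$. The determinant formula shows that these residues are nonzero.

With $T=PK(I+PK)^{-1}$, the blocks of \eqref{eq:G} are
\[
G_{11}=T,\quad G_{12}=(I-T)P,\quad G_{21}=P^{-1}T,\quad G_{22}=P^{-1}G_{12}=I-G_{21}P .
\]
For a stabilizing controller, $T\in\mathcal{RH}_\infty$ therefore satisfies
\begin{equation}\label{eq:interp}
T(0)=0,\qquad T(x_k)u_k=u_k,\qquad v_k^\top T(y_k)=0\qquad(1\le k\le h).
\end{equation}
Conversely, let $T\in\mathcal{RH}_\infty$ satisfy \eqref{eq:interp}. Then $K=P^{-1}T(I-T)^{-1}$ is proper and produces $T$, and $G_{12}$ and $G_{21}$ are stable. The two expressions for $G_{22}$ have disjoint sets of possible poles in $|\zeta|\le1$, so $G_{22}$ is stable too. Hence $\rmin$ is the infimum of $\sigma^2\rho(H)$, where $H_{ij}=\norm{T_{ij}}_2^2$, over all $T\in\mathcal{RH}_\infty$ satisfying \eqref{eq:interp}.

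\medskip\noindent\textbf{Case I: An admissible order exists.}
Relabel the elements so that it is the natural order. Exchanging $a$ and $c$ where necessary, we have $a<b<c$ in every triple. Prescribe $T(0)=0$ and
\[
\begin{array}{lll}
T(x_k)=u_ke_a^\top,&T(y_k)=e_ae_a^\top&\text{for the first type},\\[2pt]
T(x_k)=e_be_b^\top,&T(y_k)=(e_b-e_c)e_b^\top&\text{for the second type}.
\end{array}
\]
These values satisfy \eqref{eq:interp} and are lower triangular. For each $k$, $T(x_k)$ and $T(y_k)$ have the same diagonal, with entries in $\{0,1\}$.

Take the entries of $T$ above the diagonal to be zero, and obtain those below it by Lagrange interpolation. For the diagonal, put
\[
\omega_k=\zeta\prod_{i\ne k}(\zeta-x_i)(\zeta-y_i),\qquad
\phi_k=1-\Bigl(1-\frac{\omega_k}{\omega_k(x_k)}\Bigr)\Bigl(1-\frac{\omega_k}{\omega_k(y_k)}\Bigr).
\]
Then $\phi_k$ equals one at $x_k$ and $y_k$, and vanishes at $0$ and at all other nodes. On the unit circle $|\omega_k|\le2^{2h}$, while $|\omega_k(x_k)|,|\omega_k(y_k)|\ge(8h)^{-2h}$. So $|\phi_k|\le3(16h)^{4h}$ there. Each $T_{ii}$ can be taken as a sum of at most $h$ of the $\phi_k$, which gives $\norm{T_{ii}}_2\le M$. Since $H$ is triangular,
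\[
\rmin\le\sigma^2M^2<1/\kappa .
\]

\noindent\textbf{Case II: No admissible order exists.}
Let $T\in\mathcal{RH}_\infty$ satisfy \eqref{eq:interp}. The function $g_k=v_k^\top Tu_k$ has $g_k(x_k)=1$ and $g_k(y_k)=0$. For $|\zeta|\le1/2$, the Cauchy--Schwarz inequality gives
\[
|g_k'(\zeta)|\le\Bigl(\sum_{i\ge1}i^24^{1-i}\Bigr)^{1/2}\norm{g_k}_2\le2\norm{g_k}_2 .
\]
Hence $\norm{g_k}_2\ge1/(2\epsilon)$. For the two pairs of a triple, $g_k$ equals $T_{ba}+T_{bb}+T_{bc}$ and $T_{ab}+T_{bb}+T_{cb}$ respectively. Each of these sums thus contains an entry of norm at least $1/(6\epsilon)$.

Draw an arc $j\to i$, allowing loops, whenever $\norm{T_{ij}}_2\ge1/(6\epsilon)$. Suppose this graph is acyclic, and order it topologically. There is no loop at $b$. The first sum then shows that $a$ or $c$ precedes $b$, and the second that $a$ or $c$ follows $b$. The order is admissible, a contradiction. So the graph has a cycle, and $\rho(H)\ge1/(36\epsilon^2)$ because $H$ is nonnegative. Therefore
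\[
\rmin\ge\sigma^2/(36\epsilon^2)>\kappa .
\]
\epf

In this construction the noise acts through the strictly proper matrix $T$, so no convention about feedthrough is involved. Transposing the plant moves the multiplicative noise to the plant input, which is the model of \cite{qi,su}. Some structural restriction, such as those on the zeros in \cite{qi,su,li}, is therefore unavoidable in a polynomial-time test unless $\mathrm P=\mathrm{NP}$.

\section{Illustrative Example}

The following two examples illustrate Theorem \ref{thm:first}.

\medskip\noindent\textbf{Example 1}
Take the plant \eqref{eq:P1} with $p=7/6$ and $(\sigma_1^2,\sigma_2^2,\sigma_{12})=(1,1/2,0)$. Then $\rho_0=25/24$, so \eqref{eq:old} fails. The controller
\[
K(z)=\frac3{14}\cdot\frac z{z-8/21}
\]
gives the characteristic polynomial $(z-2/3)^2$. The impulse response of $(1-2\zeta/3)^{-2}$ has autocorrelations $1053/125$ and $972/125$ at lags $0$ and $1$. These values, with $\norm{G_{22}}_2^2=1+\norm{G_{11}}_2^2$, give
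\[
H\approx\begin{bmatrix}0.3868&3.7220\\0.0802&1.3868\end{bmatrix},\qquad\rho(\Pi H)\approx0.956<1 .
\]
The improvement is not an effect of the algebraic loop in the divisive channel. Replace the two perturbations by independent i.i.d.\ gains of mean one and variance one at the plant output and input. The best constant gain then multiplies the second moment by $3p^2/4=49/48$ at each step. With the controller above, the small-gain matrix is $H$ with $H_{22}$ replaced by $H_{11}$, and its spectral radius is about $0.933$.

\medskip\noindent\textbf{Example 2}
Take the plant \eqref{eq:P2} with $p=\sqrt2$, $s=2\sqrt2$ and $(\sigma_1^2,\sigma_2^2,\sigma_{12})=(0.2,0.1,0.05)$. These values appear in the examples of \cite{source}. The quantity that \cite[Theorem 2(ii)]{source} requires to be below one equals $2$, so that test is inconclusive. For $r=1/\sqrt2$ we find $\alpha=1$, $\beta=0.45$, $\gamma=0.9/\sqrt2$ and $t\approx1.0723$. The difference of the two sides of \eqref{eq:first} is approximately
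\[
\begin{bmatrix}0.378&0.338\\0.338&0.739\end{bmatrix}>0,
\]
so the plant is mean-square stabilizable.

\section{Conclusion}

We have characterized mean-square stabilizability by LTI output feedback, in the small-gain sense, for every proper rational plant under correlated multiplicative and divisive perturbations. The characterization is constructive. For positive variances it settles both first-order cases of \cite{source}, and it shows that constant gains are generically suboptimal in the minimum phase case. The threshold is computable to any accuracy in polynomial time for the SISO plants of Theorem \ref{thm:poly} when the correlation is bounded away from $\pm1$. For general multivariable plants it is NP-hard to approximate. The complexity of the perfectly correlated SISO case remains open, and time-varying and nonlinear controllers have not been considered.

\begin{thebibliography}{99}

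\bibitem{elia} N. Elia, Remote stabilization over fading channels, {\em Systems Control Lett.} 54 (2005), 237--249.

\bibitem{lu} J. Lu and R. E. Skelton, Mean-square small gain theorem for stochastic control: discrete-time case, {\em IEEE Trans. Automat. Control} 47 (2002), 490--494.

\bibitem{bamieh} B. Bamieh and M. Filo, An input-output approach to structured stochastic uncertainty, arXiv:1806.07473.

\bibitem{source} J. Chen, Y. Ding, H. Peng, T. Qi and J. Chen, Mean-square stability and stabilizability analyses of LTI systems under spatially correlated multiplicative perturbations, arXiv:2112.05363.

\bibitem{radii} J. Chen, T. Qi, Y. Ding, H. Peng, J. Chen and S. Hara, Mean-square stability radii for stochastic robustness analysis: a frequency-domain approach, {\em IEEE Trans. Automat. Control} 69 (2024), 5915--5930.

\bibitem{qi} T. Qi, J. Chen, W. Su and M. Fu, Control under stochastic multiplicative uncertainties: Part I, fundamental conditions of stabilizability, {\em IEEE Trans. Automat. Control} 62 (2017), 1269--1284.

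\bibitem{su} W. Su, J. Lu, Y. Wu, M. Fu and J. Chen, Mean-square stabilizability via output feedback for non-minimum phase networked feedback systems, arXiv:1810.12818.

\bibitem{li} J. Li, J. Lu and W. Su, Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback, arXiv:2402.04074.

\bibitem{dekoning} W. L. De Koning, Compensatability and optimal compensation of systems with white parameters, {\em IEEE Trans. Automat. Control} 37 (1992), 579--588.

\bibitem{hp} D. Hinrichsen and A. J. Pritchard, Stability radii of systems with stochastic uncertainty and their optimization by output feedback, {\em SIAM J. Control Optim.} 34 (1996), 1972--1998.

\bibitem{lofberg} J. L\"ofberg, Static output-feedback stabilization is NP-hard, arXiv:2609.16886.

\bibitem{ahmadi} A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, Complexity of output feedback stabilization, arXiv:2609.20636.

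\bibitem{kucera} V. Ku\v{c}era, {\em Discrete Linear Control: The Polynomial Equation Approach}, Wiley, 1979.

\bibitem{hotz} A. Hotz and R. E. Skelton, Covariance control theory, {\em Internat. J. Control} 46 (1987), 13--32.

\bibitem{yamada} Y. Yamada and S. Hara, Global optimization for $H_\infty$ control with constant diagonal scaling, {\em IEEE Trans. Automat. Control} 43 (1998), 191--203.

\bibitem{mahler} K. Mahler, An inequality for the discriminant of a polynomial, {\em Michigan Math. J.} 11 (1964), 257--262.

\bibitem{pan} V. Y. Pan, Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding, {\em J. Symbolic Comput.} 33 (2002), 701--733.

\bibitem{renegar} J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Parts I--III, {\em J. Symbolic Comput.} 13 (1992), 255--352.

\bibitem{opatrny} J. Opatrny, Total ordering problem, {\em SIAM J. Comput.} 8 (1979), 111--114.

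\bibitem{bgr} J. A. Ball, I. Gohberg and L. Rodman, {\em Interpolation of Rational Matrix Functions}, Birkh\"auser, 1990.

\end{thebibliography}

\end{document}
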